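\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\LD}{\operatorname{Ldim}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Rann}{R^{\mathrm{ann}}}

\title{Second-Order Multiclass Online Regret:\\Optimal Rates for Every Weight Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
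\maketitle

\begin{abstract}
We determine how far the $\sqrt{dT}$ multiclass regret bound of
Ashkezari and Ben-David~\cite{ab} can be refined when examples carry
weights in $[0,1]$. For binary classes, the horizon $T$ can be replaced
by the sum $V$ of the squared weights. For arbitrary label spaces this is
false: the worst-case regret at Littlestone dimension $d\le V$ is
$\Theta(\sqrt{dV\log(2T/V)})$, and the logarithm is necessary for
\emph{every} class of infinite sequential graph dimension. More generally,
we find the worst-case regret for every multiset of weights and show that
each nontrivial class has one of three rates. Our lower bound uses many
light examples to reward the labels that a learner could otherwise ignore.
We match it with an explicit chaining algorithm for one-sided covers.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study agnostic multiclass online learning in which a mistake on round
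$t$ costs a weight $u_t$ that is revealed together with the label. The basic
example is a class-weighted loss, where missing a rare label costs more than
missing a common one. With unit weights the problem is now settled. For a
class of Littlestone dimension $d\le T$, Daniely et al.~\cite{daniely}
proved a regret lower bound of $\Omega(\sqrt{dT})$. Hanneke et
al.~\cite{multiclass} gave an upper bound of $O(\sqrt{dT\log(eT/d)})$ for
every label space, and Ashkezari and Ben-David~\cite{ab} removed the logarithm.

The standard next refinement of a $\sqrt T$ bound is a \emph{second-order}
bound, in which $T$ is replaced by $V=\sum_tu_t^2$. Such bounds hold for
finitely many experts~\cite{cms}. Applied to the experts
of~\cite{multiclass}, they give a leading term of $\sqrt{dV\log(eT/d)}$,
while Littlestone trees give a lower bound of order $\sqrt{dV}$. This is
the gap that~\cite{ab} closes for unit weights, so one might expect the
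answer to be $\sqrt{dV}$. We show that it is not.

\begin{theorem}[Main result, informal]
For weights in $[0,1]$ and $d\le V\le T$, the worst-case optimal regret over
classes of Littlestone dimension $d$ is $\Theta(\sqrt{dV\log(2T/V)})$.
A given class admits a bound in terms of $V$ alone if and only if its
sequential graph dimension is finite.
\end{theorem}

The sequential graph dimension characterizes the adversarial uniform law of
large numbers, and~\cite{multiclass} showed that this law is not needed for
learning. By~\cite{ab}, it is not needed for the optimal rate either. Our
theorem shows that it is exactly what second-order bounds require.

We also solve the problem for each fixed vector $w$ of weights, presented
in an adversarial order. Up to factors depending only on the class, the
optimal regret is $\|w\|_2$, $\|w\|_1$, or one explicit intermediate
quantity $\Psi_1(w)$. Finally, if each weight is announced before the
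prediction, then the theorem of~\cite{ab} does improve to
$O(\sqrt d\,\|w\|_2)$ for every class. The extra factor is therefore
caused by weights that depend on the unknown label.

\paragraph{Related work.}
Agnostic learnability of binary Littlestone classes~\cite{littlestone} is
due to Ben-David et al.~\cite{bps}, and the optimal rate to Alon et
al.~\cite{alon}, who bounded the sequential Rademacher complexity by
chaining fractional covers. Shao and Tao~\cite{haussler} recently obtained
integral covers of comparable size. Rakhlin and Sridharan~\cite{rs}
converted bounds on sequential Rademacher complexity into bounds in terms
of variation, up to logarithmic factors. These results do not apply to our
main case, in which the loss class has linear sequential Rademacher complexity.

The closest work is~\cite{ab}. Its covers control only the \emph{deficit}
rounds, on which a hypothesis is correct and an expert is wrong. Its key
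observation is that an expert cannot have many extra correct predictions
unless it also has a large deficit or outperforms the hypothesis. With
weights, this comparison controls the total \emph{weight} of the
disagreements, whereas chaining needs their total \emph{squared} weight.
A deficit spread over light rounds can hide disagreements on all the heavy
rounds. Our lower bound shows that no algorithm avoids the resulting loss,
for any vector of weights.

Our extremal class is a product of the examples used
in~\cite{daniely,multiclass} to separate learning from uniform convergence.
What is new is the adversary. The quantity $\kappa_d$ below and the
partition of weights into groups come from the study of Rademacher
sums~\cite{ms}, and the nested constraints defining $\Psi_d$ resemble those
of the generalized random energy model~\cite{derrida}. Our algorithm
combines algorithmic chaining~\cite{gg,cggg} with the second-order
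correction of~\cite{cms,sl}. For finite sequential graph dimension we use
a potential in the style of Pisier~\cite{pisier}, as adapted to online
learning in~\cite{sst,frs}.

\section{Model and main results}
\label{sec:model}

Let $\cH\subseteq\cY^{\cX}$ contain at least two functions, and write
$[T]=\{1,\ldots,T\}$. Logarithms without a base are natural, and $c,C>0$
denote universal constants. A \emph{weighted sequence} consists of triples
$(x_t,y_t,u_t)\in\cX\times\cY\times[0,\infty)$ for $t\in[T]$. On round $t$,
an algorithm maps the earlier triples and $x_t$ to a finitely supported
distribution $p_t$ on $\cY$. It then observes $(y_t,u_t)$ and loses
$u_t(1-p_t(y_t))$. Written in terms of rewards, its regret on the sequence is
\[
 \max_{h\in\cH}\sum_{t=1}^Tu_t\ind\{h(x_t)=y_t\}-\sum_{t=1}^Tu_tp_t(y_t).
\]
The \emph{optimal regret} over a set of sequences is the infimum over
algorithms of the supremum of the regret on that set.

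Let $R_T(\cH,V)$ be the optimal regret over sequences with $u_t\le1$ and
$\sum_tu_t^2\le V$. A \emph{profile} is a vector $w$ with
$w_1\ge\cdots\ge w_T>0$. Let $R(\cH,w)$ be the optimal regret over sequences
with $u_t\le w_{\pi(t)}$ for some permutation $\pi$ of $[T]$. Define
$\Rann(\cH,w)\le R(\cH,w)$ in the same way, except that $u_t$ is announced
together with $x_t$. An adversary can always stop early by using weight zero.

\begin{definition}[Dimensions~\cite{littlestone,daniely,multiclass}]
A \emph{Littlestone tree} is a complete binary tree whose internal nodes
carry an instance $x$ and distinct labels $y,y'$. The two outgoing edges
require $h(x)=y$ and $h(x)=y'$. In a \emph{graph tree}, each internal node
carries a pair $(x,y)$. Its \emph{equal} edge requires $h(x)=y$, and its
\emph{unequal} edge requires $h(x)\ne y$. A tree is shattered if every leaf
has a \emph{witness} $h\in\cH$ meeting all requirements on the path to it.
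The Littlestone dimension $d=\LD(\cH)$ and the sequential graph dimension
$D$ are the suprema of the depths of shattered trees of the two kinds.
\end{definition}

We have $1\le d\le D\le\infty$. Our first theorem concerns a budget on the
squared weights.

\begin{theorem}[Main result: optimal second-order regret]
\label{thm:budget}
\leavevmode
\begin{enumerate}
\item[(a)] Let $1\le d\le V\le T$ and $K\in\{2,3,\ldots,\infty\}$. The
supremum of $R_T(\cH,V)$ over classes of Littlestone dimension $d$ with at
most $K$ labels is
\[
 \Theta\Bigl(\sqrt{dV\log\min\{K,\,2T/V\}}\Bigr).
\]
\item[(b)] Every class with $D=\infty$ has
$R_T(\cH,V)\ge c\sqrt{V\log(2T/V)}$ for $1\le V\le T$.
\item[(c)] Every class has $c\sqrt{DV}\le\sup_TR_T(\cH,V)\le C\sqrt{DV}$
for all $V>0$.
\end{enumerate}
\end{theorem}

At $V=T$, part~(a) recovers the bound of~\cite{ab}. To treat a fixed
profile, set
\[
 W_i=w_1+\cdots+w_i,\qquad \Lambda_i=1+\log(W_T/W_i),
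\]
and define
\begin{align*}
 \kappa_d(w)&=\max\Bigl\{\sum_ia_iw_i:\ a\in[0,1]^T,\ \sum_la_l^2\le d\Bigr\},\\
 \Psi_d(w)&=\max\Bigl\{\sum_ia_iw_i:\ a\in[0,1]^T,\
       \sum_{l\ge i}a_l^2\le d\Lambda_i\ \text{ for all }i\in[T]\Bigr\}.
\end{align*}
Thus $\Psi_d$ treats the heaviest weights, carrying a fraction $\alpha$ of
the total, as if the dimension were $d\log(e/\alpha)$. Rescaling $a$ gives
$\Psi_d\le\sqrt d\,\Psi_1$.

\begin{theorem}[Optimal regret for every profile]
\label{thm:profile}
For every class $\cH$ and every profile $w$,
\begin{align*}
 c\|w\|_2&\le R(\cH,w)\le C\sqrt D\,\|w\|_2&&\text{if }D<\infty,\\
 c\,\Psi_1(w)&\le R(\cH,w)\le C\sqrt d\,\Psi_1(w)&&\text{if }d<\infty=D,\\
 c\|w\|_1&\le R(\cH,w)\le\|w\|_1&&\text{if }d=\infty.
\end{align*}
More precisely, every class with $d<\infty$ has $R(\cH,w)\le C\Psi_d(w)$.
For each $d\ge1$, a single countable class of Littlestone dimension $d$ has
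$R(\cH,w)\ge\Psi_d(w)/32$ for all horizons and profiles.
\end{theorem}

\begin{theorem}[Announced weights]
\label{thm:announced}
For every class with $d<\infty$ and every profile $w$,
\[
 \kappa_d(w)/16\le\Rann(\cH,w)\le C\kappa_d(w)\le C\sqrt d\,\|w\|_2.
\]
\end{theorem}

\begin{remark}[Decaying weights]
\label{rem:rates}
For $w_i=i^{-\alpha}$ and a fixed class, the optimal regret has the
following orders as $T\to\infty$ (Appendix~\ref{app:rates}):
\[
\begin{array}{c|ccc}
 &\alpha=1/2&1/2<\alpha<1&\alpha=1\\ \hline
 D<\infty&\sqrt{\log T}&1&1\\
 d<\infty=D&\log T&(\log T)^{1-\alpha}&\log\log\log T\\
 d=\infty&\sqrt T&T^{1-\alpha}&\log T
\end{array}
\]
For a general infinite nonincreasing sequence, a class with $D<\infty$ has
bounded regret exactly when $\sum_iw_i^2<\infty$. Every other class has
bounded regret exactly when $\sum_iw_i<\infty$.
\end{remark}

\section{Preliminaries: SOA covers and shattered trees}
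\label{sec:preliminaries}

\subsection{SOA experts and one-sided covers}
Suppose $d<\infty$. Given a version space $U\subseteq\cH$ and an instance
$x$, the Standard Optimal Algorithm (SOA) predicts a label $y$ maximizing
$\LD(\{h\in U:h(x)=y\})$, where $\LD(\varnothing)=-1$ and ties are broken
by a fixed rule. For a set $I$ of rounds, the expert $e_I$ applies SOA to
the hypotheses consistent with all earlier rounds in $I$.

Write $v_t$ for the prediction of a deterministic expert $v$ on round $t$.
Let $C_t(v)=\ind\{v_t=y_t\}$ and $C_t(h)=\ind\{h(x_t)=y_t\}$. Relative to a
fixed $h$, put
\[
 F_t(v)=(C_t(h)-C_t(v))_+,\qquad P_t(v)=(C_t(v)-C_t(h))_+.
\]
These indicate a deficit round and an extra correct prediction. They satisfy
\begin{equation}
\begin{aligned}
 C_t(h)-C_t(v)&=F_t(v)-P_t(v),\\
 |C_t(v)-C_t(v')|&\le F_t(v)+P_t(v)+F_t(v')+P_t(v').
\end{aligned}
\label{eq:fp}
\end{equation}

\begin{proposition}[One-sided fractional cover~{\cite[Section~5]{ab}}]
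\label{prop:cover}
For integers $d\le n\le N$ there is a prior $\nu$ on the experts $e_I$ with
$I\subseteq[N]$ and $|I|\le d$ such that, on every unweighted sequence of
length $N$ and for every $h\in\cH$,
\[
 \nu\Bigl\{v:\sum_tF_t(v)\le n\Bigr\}\ge\Bigl(\frac n{2eN}\Bigr)^d.
\]
\end{proposition}

\subsection{Lower bounds from Littlestone trees}
For $G\subseteq[T]$, let $w_G$ be the restriction of $w$ to $G$. The next
moment estimate is proved in Appendix~\ref{app:moment}.

\begin{lemma}[Anticoncentration]
\label{lem:moment}
Let $(Z_i)_{i\in G}$ be independent and centered, with $|Z_i|\le w_i$ and
$\EE Z_i^2\ge w_i^2/e$. Then $\EE(\sum_iZ_i)_+\ge\|w_G\|_2/8$.
\end{lemma}

\begin{lemma}[Classical adversary; cf.~\cite{bps,daniely}]
\label{lem:classical}
If $G_1,\ldots,G_n\subseteq[T]$ are disjoint and $n\le\LD(\cH)$, then
$\Rann(\cH,w)\ge\frac18\sum_g\|w_{G_g}\|_2$.
\end{lemma}
\begin{proof}
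Walk down a shattered Littlestone tree of depth $n$. At the $g$th node,
present its instance once for each $i\in G_g$, with weight $w_i$ and a
uniformly random one of its two labels. Then follow the label that received
more weight. The learner's expected reward at this node is at most
$\|w_{G_g}\|_1/2$. The witness of the final leaf earns this amount plus
$|Z|/2$, where $Z$ is the sum of independent variables $\pm w_i$. Since
$\EE|Z|/2=\EE Z_+$, Lemma~\ref{lem:moment} applies.
\end{proof}

Given $a\in[0,1]^T$, define its \emph{groups} $G_1,G_2,\ldots$ by scanning
the indices from $T$ down to $1$ and closing a group as soon as its sum of
$a_i^2$ reaches $3$. Each group has sum at most $4$, and each group except
possibly the last has sum at least $3$. By Cauchy--Schwarz,
\begin{equation}
 \sum_ia_iw_i\le2\sum_g\|w_{G_g}\|_2.
 \label{eq:groups}
\end{equation}
If $\sum_ia_i^2\le d$, there are at most $\lfloor d/3\rfloor+1\le d$ groups.
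Lemma~\ref{lem:classical} therefore gives
\begin{equation}
 \Rann(\cH,w)\ge\kappa_d(w)/16.
 \label{eq:kappa-lower}
\end{equation}

\subsection{New component: narrow graph trees}
Our adversary plays on a graph tree. Its cost depends on how many labels
occur behind an unequal edge.

\begin{definition}[Widths]
Fix a shattered graph tree and one witness for each leaf. The
\emph{alternatives} at a node $(x,y)$ are the labels $h(x)$ of the witnesses
below its unequal edge. The \emph{height} of a node is its distance to the
leaves. The tree has \emph{widths} $k_1,k_2,\ldots$ if each node of height
$g$ has at most $k_g$ alternatives. It is \emph{$d$-narrow} if it has widths
$k_g=2^{\lceil g/d\rceil-1}$.
\end{definition}

There are $2^{g-1}$ leaves below an edge leaving a node of height $g$. Hence
\emph{every shattered graph tree is $1$-narrow}.

For larger $d$, let $\cC_{d,r}$ have domain $[d]\times[r]$ and the subsets
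of $[r]$ as labels. It has one hypothesis for each tuple $A=(A_1,\ldots,A_d)$
of subsets of $[r]$, given by
\[
 h_A(i,\ell)=\begin{cases}A_i,&\ell\in A_i,\\ \varnothing,&\ell\notin A_i.\end{cases}
\]
Define the countable class $\cC_{d,\infty}$ in the same way, using all
finite sets of positive integers.

\begin{lemma}[The extremal class]
\label{lem:class}
For $r\ge1$, the classes $\cC_{d,r}$ and $\cC_{d,\infty}$ have Littlestone
dimension $d$ and shatter a $d$-narrow graph tree of depth $dr$.
\end{lemma}
\begin{proof}
On instances $(i,\cdot)$, predict $\varnothing$ until a mistake reveals
$A_i$, and predict correctly afterwards. This makes at most $d$ mistakes on
realizable sequences, so the dimension is at most $d$. The instances $(i,1)$
can be labeled $\varnothing$ or $\{1\}$ independently, so it equals $d$.

For $i\in[d]$ and $\ell\in[r]$, put the pair $((i,\ell),\varnothing)$ at
every node of height $(\ell-1)d+i$. The witness of a leaf is $h_A$, where
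$A_i\subseteq[r]$ contains $\ell$ exactly when the path takes the unequal
edge at $(i,\ell)$. Below that edge, $A_i\cap\{\ell,\ldots,r\}$ is fixed.
The node thus has $2^{\ell-1}$ alternatives.
\end{proof}

\section{Proof overview}
\label{sec:overview}

\paragraph{Step 1: rewarding the alternatives.}
At a node $(x,y)$ of a graph tree, a hypothesis on the unequal side predicts
one of $k$ alternatives, and the adversary does not yet know which. Section~\ref{sec:lower}
rewards all of them through a long run of light examples. The run is
interrupted at a random time by one heavy example labeled $y$, at a rate
that makes the $k+1$ predictions equally good. The adversary then follows the
edge favored by the outcome. The light examples need about $k$ times the
weight of the heavy one, but their squares can be negligible.

For instance, take $\cC_{1,r}$ with weight $1$ for the label $\varnothing$
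and weight $2^{-r}$ for every other label. One run at each of the $r$ levels
uses at most $4^r$ rounds in total, has $\sum_tu_t^2\le r+1$, and forces
expected regret at least $r/8$. Thus regret can be linear in the sum of
squares, with $d=1$ and an ordinary class-weighted loss. For a general
profile, we spend the heaviest weights at the top of the tree, where the
widths are largest.

\paragraph{Step 2: chaining with one-sided covers.}
Section~\ref{sec:algorithm} constructs covers for weighted deficits and
maintains a distribution over chains $(v_0,\ldots,v_J)$ of increasingly
accurate experts. Its guarantee charges the squared weight of the
disagreements between consecutive experts. The learner follows each coarse
expert with a small probability, so it earns a share of that expert's extra
correct predictions. This share cancels the part of the charge that the cover
does not control. It plays the role of the best-response comparison in~\cite{ab}.

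\paragraph{Step 3: choosing the scales.}
A cover whose deficit is a fraction $\alpha$ of the total weight has
logarithmic size $O(d\log(e/\alpha))$, and its disagreements may fall on the
heaviest rounds. Section~\ref{sec:upper} takes $\alpha_j=e^{1-2^j}$ and
bounds the resulting sum by exhibiting a feasible vector in the definition
of $\Psi_d$. With announced weights, the probability of following a coarse
expert can be proportional to $u_t$. Deficits are then charged by squared
weight, and the loss disappears.

\section{Lower bounds from narrow graph trees}
\label{sec:lower}

\begin{lemma}[Rewarding the alternatives]
\label{lem:adversary}
Suppose $\cH$ shatters a graph tree of depth $n$ with widths
$k_1,\ldots,k_n$. Let $G_1,\ldots,G_n,Q\subseteq[T]$ be disjoint, possibly
empty, with $w_l\le w_i$ whenever $l\in Q$ and $i\in\bigcup_gG_g$. If
\begin{equation}
 \|w_Q\|_1\ge\sum_{g=1}^n(k_g+1)\|w_{G_g}\|_1,
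 \label{eq:pool}
\end{equation}
then $R(\cH,w)\ge\frac18\sum_g\|w_{G_g}\|_2$.
\end{lemma}
\begin{proof}
For each $g$ and $i\in G_g$, reserve a set $Q_i\subseteq Q$ by adding unused
indices until their weight reaches $k_gw_i$. Its weight is at most
$(k_g+1)w_i$, so~\eqref{eq:pool} allows all these sets to be disjoint.

The adversary walks down from the root. Suppose it is at a node $(x,y)$ of
height $g$ whose set $S$ of alternatives has size $k\le k_g$. For each
$i\in G_g$ it performs one \emph{run}. It scales the weights in $Q_i$ down
to numbers $b_1,\ldots,b_m$ with sum $kw_i$. For $l=1,\ldots,m$, it presents
$x$ and tosses a fresh coin with success probability
\[
 \rho_l=\frac{b_l}{kw_i+b_l}.
\]
On success it reveals the label $y$ with weight $w_i$ and ends the run.
On failure it reveals a fresh uniform label from $S$ with weight $b_l$.

Let $A_i\in\{0,w_i\}$ be the weight given to $y$ in the run, and let
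$B_i\in[0,w_i]$ be the total weight given to $S$, divided by $k$. Put
$Z_i=A_i-B_i$ and $Z=\sum_{i\in G_g}Z_i$. The adversary follows the equal
edge if $Z>0$ and the unequal edge otherwise. It stops at a leaf. Each entry
of $w$ is used at most once, possibly reduced, so the sequence is allowed.

Consider first the learner. On step $l$ of a run, predicting $y$ has
conditional expected reward $\rho_lw_i$. Predicting a label in $S$ has
conditional expected reward $(1-\rho_l)b_l/k=\rho_lw_i$, and other labels
earn nothing. The same number is the conditional expected increment of
both $A_i$ and $B_i$. Thus, given the play before this node,
$\EE A_i=\EE B_i$, and the learner's expected reward at the node is at most
$\sum_i\EE B_i$.

Now let $h$ be the witness of the final leaf, and condition on all coins.
The coins determine the path, $h$, and all weights, while the labels drawn
from each $S$ remain uniform. If the equal edge was taken at our node, $h$
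earns $\sum_iA_i$ there. Otherwise $h(x)\in S$, and its conditional expected
reward is $\sum_iB_i$. In both cases this equals $\sum_iB_i+Z_+$. Each level
of the tree therefore contributes at least $\EE Z_+$ to the expected regret.

Given the play before the node, the $Z_i$ are independent and centered,
and $|Z_i|\le w_i$. We have $Z_i=-w_i$ when all coins of the run fail, which
has probability
\[
 \prod_{l=1}^m\Bigl(1+\frac{b_l}{kw_i}\Bigr)^{-1}\ge e^{-1}.
\]
Lemma~\ref{lem:moment} gives $\EE Z_+\ge\|w_{G_g}\|_2/8$. Summing over $g$
bounds the expected regret of every algorithm, and hence its regret on
some sequence.
\end{proof}

\begin{proposition}[Lower bound for a profile]
\label{prop:profile-lower}
For every profile, $R(\cC_{d,\infty},w)\ge\Psi_d(w)/32$. Every class with
$D=\infty$ has $R(\cH,w)\ge\Psi_1(w)/32$.
\end{proposition}
\begin{proof}
We use only that the class has Littlestone dimension at least $d$ and
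shatters arbitrarily deep $d$-narrow graph trees. For the second claim,
this holds with $1$ in place of $d$.

Let $a$ attain $\Psi_d(w)$ and let $G_1,G_2,\ldots$ be its groups, followed
by empty sets. For $\ell\ge0$, call $G_{\ell d+1}\cup\cdots\cup G_{(\ell+1)d}$
\emph{layer} $\ell$. If $i$ belongs to layer $\ell\ge1$ or a later layer,
then $\ell d$ closed groups lie after $i$. Feasibility gives
$3\ell d\le d\Lambda_i$, that is, $W_i\le e^{1-3\ell}W_T$. These layers form
a prefix of $[T]$, so their total weight is at most $e^{1-3\ell}W_T$.

Let $Q$ be layer $0$. It consists of the lightest entries and has weight at
least $(1-e^{-2})W_T$. Assign $G_{d+g}$ to height $g$ of a sufficiently deep
$d$-narrow tree. Groups in layer $\ell$ then have width $2^{\ell-1}$, and the
right-hand side of~\eqref{eq:pool} is at most
\[
 \sum_{\ell\ge1}2^\ell e^{1-3\ell}W_T=\frac{2e^{-2}}{1-2e^{-3}}W_T<\frac{W_T}2.
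\]
Lemma~\ref{lem:adversary} gives a lower bound of
$\frac18\sum_{g>d}\|w_{G_g}\|_2$, and Lemma~\ref{lem:classical} gives
$\frac18\sum_{g\le d}\|w_{G_g}\|_2$. Averaging the two and
using~\eqref{eq:groups} proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:budget}]
Suppose $\cH$ shatters a graph tree of depth $n\ge1$ with all widths at most
$k$. Put $m=\lceil V/(2n)\rceil$ and $b=\sqrt{V/(2nm)}\le1$. Form a profile
with $n$ groups of $m$ entries equal to $b$, and a set $Q$ of $(k+1)^2nm$
entries equal to $b/(k+1)$. Its squares sum to $V$, its length is at most
$5k^2(V+n)$, and it satisfies~\eqref{eq:pool}. Each group has Euclidean norm
$\sqrt{V/(2n)}$. By Lemma~\ref{lem:adversary},
\begin{equation}
 R_T(\cH,V)\ge\sqrt{nV}/12\qquad\text{whenever }T\ge5k^2(V+n).
 \label{eq:budget-lower}
\end{equation}
Every finite $n\le D$ is available with $k=2^{n-1}$, which gives~(c).

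For~(a), first suppose $T\ge16V$ and let
\[
 r=\Bigl\lfloor\min\Bigl\{\log_2K,\ \tfrac13\log_2\frac T{2V}\Bigr\}\Bigr\rfloor\ge1.
\]
The class $\cC_{d,r}$ has $2^r\le K$ labels, and Lemma~\ref{lem:class}
provides $n=dr$ and $k=2^{r-1}$. Since $d\le V$,
\[
 5k^2(V+n)\le\tfrac54\,4^r(1+r)V\le2\cdot8^rV\le T.
\]
Moreover, $\log_2\min\{K,2T/V\}\le3(r+1)+2\le8r$. So~\eqref{eq:budget-lower}
gives the claimed bound. If $T<16V$, the logarithm is bounded, and we
apply~\eqref{eq:kappa-lower} to the binary class $\cC_{d,1}$ with
$\lfloor V\rfloor$ unit weights. Part~(b) is the same argument with $1$ in
place of $d$ and $K=\infty$, applied to $\cH$ and its $1$-narrow trees.
\end{proof}

\section{A chaining algorithm for one-sided covers}
\label{sec:algorithm}
Assume $d<\infty$. We first transfer Proposition~\ref{prop:cover} to
weighted deficits.

\begin{lemma}[Covers for weighted deficits]
\label{lem:weighted-cover}
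Let $0<s\le M$ and $f:[0,\infty)\to[0,b]$. There is a finite family of
experts, none of which uses $u_t$ to predict on round $t$, and a prior $\nu$
on it with the following property. On every sequence with
$\sum_tf(u_t)\le M$ and for every $h\in\cH$,
\[
 \nu\Bigl\{v:\sum_tf(u_t)F_t(v)\le s+db\Bigr\}\ge\Bigl(\frac s{4eM}\Bigr)^d.
\]
\end{lemma}
\begin{proof}
Let $n=\max\{T,d\}$, $\delta=s/(2n)$, and $N=\lfloor M/\delta\rfloor\ge n$.
Replace round $t$ by $\lfloor f(u_t)/\delta\rfloor$ unweighted copies of
$(x_t,y_t)$, and pad the result at the end to length $N$. On round $t$,
let $v_I$ apply SOA to $x_t$ and the version space of $e_I$ after the copies
of the earlier rounds. Use the prior of Proposition~\ref{prop:cover}.

Suppose $e_I$ has at most $n$ deficit rounds. At most $d$ original rounds
have a copy in $I$, and they contribute at most $db$. On any other round,
$e_I$ agrees with $v_I$ on all copies. There, $f(u_t)F_t(v_I)$ is at most
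$\delta$ times one more than the number of deficit copies. These rounds
contribute at most $\delta(T+n)\le s$. Finally, $n/(2eN)\ge s/(4eM)$.
\end{proof}

Fix finite expert families $\cE_0,\ldots,\cE_J$ with priors
$\nu_0,\ldots,\nu_J$, where $\cE_0$ consists of one constant predictor.
Delete all experts of prior mass zero. Fix $\lambda_0,\ldots,\lambda_{J-1}>0$.

\begin{lemma}[Competing with a chain]
\label{lem:chain}
Suppose that before predicting on round $t$, the learner is given
$n_t\in[J]$ and a probability vector $(\theta_{j,t})_{0\le j\le n_t}$, and
that $u_t\le\lambda_j/2$ for all $j<n_t$. There is an algorithm with the
following guarantee on each such sequence. For any sets
$\cG_j\subseteq\cE_j$ with $\nu_j(\cG_j)\ge e^{-H_j}$, there are
$v_j\in\cG_j$ such that
\begin{align*}
 \sum_tu_tp_t(y_t)\ge{}&\sum_tu_t\sum_{j\le n_t}\theta_{j,t}C_t(v_j)
 -\sum_t\sum_{j<n_t}\frac{u_t^2}{\lambda_j}\,|C_t(v_{j+1})-C_t(v_j)|\\
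 &-\sum_{j<J}\lambda_j(H_j+H_{j+1}).
\end{align*}
\end{lemma}
\begin{proof}
For a chain $\mathbf v=(v_0,\ldots,v_J)$ and $0\le j<J$, define
\begin{align*}
 X_{j,t}(\mathbf v)&=u_t\bigl(C_t(v_{j+1})-C_t(v_j)\bigr)\sum_{j<l\le n_t}\theta_{l,t},\\
 g_t(\mathbf v)&=u_tC_t(v_0)+\sum_{j<J}\bigl(X_{j,t}-X_{j,t}^2/\lambda_j\bigr).
\end{align*}
Then $X_{j,t}$ depends only on $(v_j,v_{j+1})$, vanishes for $j\ge n_t$, and
satisfies $|X_{j,t}|\le\lambda_j/2$. Summation by parts gives
\begin{equation}
 u_tC_t(v_0)+\sum_{j<J}X_{j,t}=u_t\sum_{j\le n_t}\theta_{j,t}C_t(v_j).
 \label{eq:parts}
\end{equation}
For a distribution $q$ on chains, let $q^j$ be the law of $(v_j,v_{j+1})$
and set
\[
 \Gamma_t(q)=\EE_q\sum_{r<t}g_r-\sum_{j<J}\lambda_j\KL(q^j\,\|\,\nu_j\otimes\nu_{j+1}).
\]
Let $q_t$ maximize this continuous concave function on the simplex. The
learner's $p_t$ is the law of the prediction of $v_j$, where
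$\mathbf v\sim q_t$ and, independently, $j\sim\theta_{\cdot,t}$.

Each $q_t^j$ has full support. Otherwise, moving a fraction $\varepsilon$
toward the uniform distribution would gain order
$\varepsilon\log(1/\varepsilon)$ and lose $O(\varepsilon)$. The function
$q\mapsto\Gamma_t(q)+\sum_j\lambda_j\KL(q^j\|q_t^j)$ is therefore finite and
affine. It agrees with $\Gamma_t$ to first order at $q_t$, so it too is
maximized there. Hence
\begin{equation}
 \Gamma_t(q)\le\Gamma_t(q_t)-\sum_j\lambda_j\KL(q^j\|q_t^j)\qquad\text{for all }q.
 \label{eq:bregman}
\end{equation}
The variational formula for relative entropy, together with
$e^{z-z^2}\le1+z$ for $|z|\le1/2$, gives
\begin{align*}
 \EE_q\bigl[X_{j,t}-X_{j,t}^2/\lambda_j\bigr]
 &\le\lambda_j\KL(q^j\|q_t^j)+\lambda_j\log\EE_{q_t}\bigl[1+X_{j,t}/\lambda_j\bigr]\\
 &\le\lambda_j\KL(q^j\|q_t^j)+\EE_{q_t}X_{j,t}.
\end{align*}
Sum over $j$ and add~\eqref{eq:bregman}. Since all chains share $v_0$,
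identity~\eqref{eq:parts} yields
\[
 \Gamma_{t+1}(q)\le\Gamma_t(q_t)+u_tp_t(y_t).
\]
As $\max\Gamma_1=0$, we obtain $\Gamma_{T+1}(q)\le\sum_tu_tp_t(y_t)$ for
every $q$. Take $q$ to be the product of the conditional priors
$\nu_j(\cdot\mid\cG_j)$. Its $j$th relative entropy is at most $H_j+H_{j+1}$,
and some chain in its support has $\sum_tg_t$ at least the mean. The claim
follows from~\eqref{eq:parts} and
$X_{j,t}^2\le u_t^2|C_t(v_{j+1})-C_t(v_j)|$.
\end{proof}

We now choose $\theta$ to cancel the extra correct predictions.

\begin{proposition}[Regret for given scales]
\label{prop:scales}
Fix $s_0\ge\cdots\ge s_J>0$ and $\tau>0$. For $0\le j<J$, fix
$\tau_j\in[0,\tau]$, $V_j\ge0$, and $\lambda_j>0$, with
$\sum_{j<J}\tau/\lambda_j\le1/2$. On sequences satisfying
\[
 \max_tu_t\le\tau,\qquad\sum_tu_t\le s_0,\qquad
 \sum_{t:\,u_t>\tau_j}u_t^2\le V_j\quad(j<J),
\]
the optimal regret is at most
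\[
 2s_J+2d\tau+\sum_{j<J}\Bigl(2\lambda_jd\log\frac{4es_0}{s_{j+1}}
 +\frac{V_j+4\tau_js_j}{\lambda_j}\Bigr).
\]
\end{proposition}
\begin{proof}
For $j\ge1$, take $\cE_j$ from Lemma~\ref{lem:weighted-cover} with
$f(u)=\min\{u,\tau\}$, $M=s_0$, and $s=s_j$. Let $\beta_j=\tau_j/\lambda_j$
and $\beta_{-1}=0$. On every round use $n_t=J$ and
\[
 \theta_j=\beta_{j-1}+\beta_j\quad(j<J),\qquad\theta_J=1-\sum_{j<J}\theta_j.
\]
Since $\sum_j\beta_j\le1/2$, we have $\theta_J\ge\beta_{J-1}$.

Fix a sequence and a best hypothesis $h$. Let $\cG_j$ consist of the experts
in $\cE_j$ with $\sum_tu_tF_t(v)\le s_j+d\tau$. We may take
$H_j=d\log(4es_0/s_j)$, also for $j=0$, where $\cG_0=\cE_0$. For the chain
given by Lemma~\ref{lem:chain}, write $\bar F_j=\sum_tu_tF_t(v_j)$ and
$\bar P_j=\sum_tu_tP_t(v_j)$. Separating the rounds with $u_t>\tau_j$ and
using~\eqref{eq:fp} on the others,
\[
 \sum_t\frac{u_t^2}{\lambda_j}|C_t(v_{j+1})-C_t(v_j)|
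 \le\frac{V_j}{\lambda_j}+\beta_j(\bar F_j+\bar P_j+\bar F_{j+1}+\bar P_{j+1}).
\]
The regret is thus at most
\[
 \sum_{j\le J}\theta_j(\bar F_j-\bar P_j)+\sum_{j\le J}\theta_j(\bar F_j+\bar P_j)
 +\sum_{j<J}\Bigl(\frac{V_j}{\lambda_j}+2\lambda_jH_{j+1}\Bigr).
\]
The terms $\bar P_j$ cancel. Since the scales decrease,
$\sum_j\theta_j\bar F_j\le d\tau+s_J+2\sum_{j<J}\beta_js_j$, which completes
the proof.
\end{proof}

\section{Matching the lower bounds}
\label{sec:upper}
The learner \emph{discards} a round by replacing its weight with zero
after observing it. This increases regret by at most the discarded weight.

\subsection{A fixed profile}
\label{subsec:profile}
Write $\Psi=\Psi_d(w)$. We show that $R(\cH,w)\le C\Psi$. The vector
$(1,0,\ldots,0)$ is feasible, so $w_1\le\Psi$. If $W_T\le4\Psi$, every
algorithm suffices. Otherwise, set
\[
 s_j=e^{1-2^j}W_T,\qquad I_j=\{i:W_i\le s_j\}=\{i:\Lambda_i\ge2^j\}.
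\]
The sets $I_j$ are decreasing prefixes, with $I_0=[T]$. Let $J\ge1$ be the
least index with $s_J\le4\Psi$, and put $\tau=\Psi/(d2^{J-1})$.

\paragraph{Discarding the largest weights.}
The entries of $w$ exceeding $\tau$ sum to at most $\Psi$. Suppose not, and
let $n$ be the least index with $W_n>\Psi$. Then $n\ge2$ and $w_n>\tau$.
From $(n-1)\tau<W_{n-1}\le\Psi$ we get $n\le d2^{J-1}$. Also
$W_n\le2\Psi\le s_{J-1}$, so $[n]\subseteq I_{J-1}$. The indicator of $[n]$
is then feasible and has value $W_n>\Psi$, a contradiction. The learner
discards all weights above $\tau$, at cost at most $\Psi$. The remaining
weights are dominated by a permutation of $\bar w_i=\min\{w_i,\tau\}$.

\paragraph{Applying the chaining bound.}
For $j<J$, we have $s_j>4\Psi$, and $I_j$ has weight at least $s_j-w_1$.
Its entries of size at most $\tau$ therefore have weight at least
$s_j-2\Psi\ge s_j/2$. Define
\[
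 \tau_j=\min_{i\in I_j}w_i,\qquad V_j=\sum_{i\in I_j}\bar w_i^2,\qquad
 \lambda_j=\sqrt{\frac{V_j}{d2^j}}+8\tau\,2^{(J-1-j)/2}.
\]
It follows that $\tau_j\le\tau$ and $\tau_js_j\le2V_j$. Every entry above
$\tau_j$ has its index in $I_j$, and $\sum_{k\ge0}2^{-k/2}\le4$ gives
$\sum_j\tau/\lambda_j\le1/2$. Thus Proposition~\ref{prop:scales} applies.
Using $d\tau\le\Psi$ and $\log(4es_0/s_{j+1})\le4\cdot2^j$, we obtain
\begin{equation}
 R(\cH,w)\le11\Psi+\sum_{j<J}\Bigl(8\lambda_jd2^j+\frac{9V_j}{\lambda_j}\Bigr)
 \le267\Psi+17\sum_{j<J}\sqrt{d2^jV_j}.
 \label{eq:chain-sum}
\end{equation}

\paragraph{Comparing the sum with $\Psi$.}
Partition $[T]$ into $B_j=I_j\setminus I_{j+1}$ for $j<J-1$ and
$B_{J-1}=I_{J-1}$. Let
\[
 U_j=\sum_{i\in B_j}\bar w_i^2,\qquad
 \mu_j=\max\Bigl\{\tau,\sqrt{\frac{U_j}{d2^j}}\Bigr\},\qquad
 a_i=\frac{\bar w_i}{2\mu_j}\quad(i\in B_j).
\]
Then $a\in[0,1]^T$. For $i\in B_j$, all indices $l\ge i$ lie in
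$B_0\cup\cdots\cup B_j$, so
\[
 \sum_{l\ge i}a_l^2\le\frac14\sum_{k\le j}d2^k\le d\Lambda_i.
\]
Hence $a$ is feasible, and $\sum_jU_j/\mu_j\le2\Psi$. For either value of
$\mu_j$, we have $\sqrt{d2^jU_j}\le U_j/\mu_j+\tau d2^j$. Since
$V_j=\sum_{k\ge j}U_k$,
\[
 \sum_{j<J}\sqrt{d2^jV_j}\le4\sum_{k<J}\sqrt{d2^kU_k}\le4(2\Psi+\tau d2^J)=16\Psi.
\]
Substituting into~\eqref{eq:chain-sum} gives $R(\cH,w)\le539\,\Psi_d(w)$.

\subsection{A budget on the squared weights}
\label{subsec:budget}
Let $0<V\le T$, and put
\[
 E=d\log(eT/V),\qquad\lambda=\sqrt{V/E},\qquad\tau=\min\{1,\lambda/4\}.
\]
Discarding the weights above $\tau$ costs at most $4V/\lambda$. Let
$\lambda_j=\lambda2^{-j}$, and let $J\ge1$ be the largest index with
$\lambda_{J-1}\ge4\tau$. Then $\sum_{j<J}\tau/\lambda_j\le1/2$. Apply
Proposition~\ref{prop:scales} with
\[
 (s_0,\tau_0,V_0)=(T,0,V),\qquad(s_j,\tau_j,V_j)=(4^{1-j}V,\tau,0)\quad(j\ge1).
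\]
Maximality of $J$ gives $2^{-J}<4/\lambda$, so $s_J\le16V/\lambda$. Also
$d\tau\le E\lambda$, and for $j<J$,
\[
 d\log\frac{4es_0}{s_{j+1}}\le3(j+1)E,\qquad V_j+4\tau_js_j\le16\cdot4^{-j}V.
\]
The sum over $j$ is at most $C(\lambda E+V/\lambda)$. Consequently,
\begin{equation}
 R_T(\cH,V)\le C\sqrt{dV\log(eT/V)}.
 \label{eq:budget-upper}
\end{equation}

\subsection{Announced weights}
\label{subsec:announced}
Let $\kappa=\kappa_d(w)$ and $\lambda=\kappa/d$. Fewer than $d$ entries of
$w$ exceed $\lambda$, since the indicator of $d$ such entries would have
value above $\kappa$. Their indicator is thus feasible, and they sum to at
most $\kappa$. The vector $\bar w_i=\min\{w_i,\lambda\}$ satisfies
$\|\bar w\|_2^2\le d\lambda^2$, since otherwise
$a=\sqrt d\,\bar w/\|\bar w\|_2$ would be feasible with value above $\kappa$.

Choose $J\ge1$ with $2^J\ge T$. Discard the weights outside
$(\lambda2^{-J},\lambda]$, at cost at most $\kappa+\lambda$. On discarded
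rounds, $n_t$ and $\theta_{\cdot,t}$ are arbitrary. On each remaining round,
define $n_t\in[J]$ by $\lambda2^{-n_t}<u_t\le\lambda2^{1-n_t}$. Put
$\lambda_j=4\lambda2^{-j}$, $\beta_{-1,t}=0$, and
$\beta_{j,t}=u_t/\lambda_j$ for $0\le j<n_t$. These numbers $\beta_{j,t}$ sum
to at most $1/2$. Let $\theta_{j,t}=\beta_{j-1,t}+\beta_{j,t}$ for $j<n_t$,
and give the remaining probability, which is at least $\beta_{n_t-1,t}$, to
$n_t$. This choice is available because $u_t$ is announced. It satisfies
\[
 \theta_{j,t}\le2^ju_t/\lambda\quad\text{and}\quad u_t\le\lambda2^{1-j}
 \qquad(0\le j\le n_t).
\]

For $j\ge1$, take $\cE_j$ from Lemma~\ref{lem:weighted-cover} with
$f_j(u)=u^2\ind\{u\le\lambda2^{1-j}\}$, $M=d\lambda^2$, and $s=4^{-j}M$.
Relative to a best hypothesis, let $\cG_j$ consist of the experts with
$\sum_tf_j(u_t)F_t(v)\le5d\lambda^24^{-j}$. We may take $H_j=3d(j+1)$, also
for $j=0$. By~\eqref{eq:fp}, the disagreement charge on round $t$ in
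Lemma~\ref{lem:chain} is at most
$u_t\sum_{j\le n_t}\theta_{j,t}(F_t(v_j)+P_t(v_j))$. The terms $P_t$ cancel as
before, and the regret on the remaining rounds is at most
\begin{align*}
 &2\sum_t\sum_{j\le n_t}\theta_{j,t}u_tF_t(v_j)+\sum_{j<J}\lambda_j(H_j+H_{j+1})\\
 &\qquad\le\sum_{j\ge0}\bigl(10+24(j+2)\bigr)2^{-j}d\lambda=164\,\kappa.
\end{align*}
Together with~\eqref{eq:kappa-lower}, this proves Theorem~\ref{thm:announced}.

\subsection{Finite sequential graph dimension and completing the proofs}

\begin{proposition}
\label{prop:graph}
If $D<\infty$, then for every horizon the optimal regret over sequences
with $\sum_tu_t^2\le V$ is at most $C\sqrt{DV}$.
\end{proposition}

Appendix~\ref{app:graph} derives this from the unweighted Rademacher bound
of~\cite{alon}. It gives the upper bound in Theorem~\ref{thm:budget}(c).
A class with $K<\infty$ labels has $D=O(d\log K)$~\cite{multiclass}. So the
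proposition and~\eqref{eq:budget-upper} give the upper bound in part~(a).
The lower bounds were proved in Section~\ref{sec:lower}.

For Theorem~\ref{thm:profile}, the first case follows from
Proposition~\ref{prop:graph} and from Lemma~\ref{lem:classical} with one group.
The third follows from Lemma~\ref{lem:classical} with $T$ singleton groups,
since regret never exceeds the total weight. The second case and the
statements about $\Psi_d$ follow from Proposition~\ref{prop:profile-lower},
Subsection~\ref{subsec:profile}, and $\Psi_d\le\sqrt d\,\Psi_1$.

\section*{AI disclosure}
The results and text of this paper were produced by an AI model and have not
been checked by a human reader. Three results on online learning are used
without proof: Proposition~\ref{prop:cover} from~\cite{ab},
inequality~\eqref{eq:alon} from~\cite{alon}, and the bound $D=O(d\log K)$
from~\cite{multiclass}. The lower bounds use none of them.

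\appendix

\section{Proof of the anticoncentration lemma}
\label{app:moment}
We may assume $G\ne\varnothing$. Let $Z=\sum_iZ_i$ and
$\sigma^2=\EE Z^2\ge\|w_G\|_2^2/e$. By independence,
\[
 \EE Z^4\le3\sigma^4+\sum_i\EE Z_i^4\le3\sigma^4+\|w_G\|_2^2\sigma^2\le(3+e)\sigma^4.
\]
H\"older's inequality gives $\sigma^2\le(\EE|Z|)^{2/3}(\EE Z^4)^{1/3}$, so
$\EE|Z|\ge\sigma/\sqrt{3+e}$. Since $e(3+e)<16$ and $Z$ is centered,
$\EE Z_+=\EE|Z|/2\ge\|w_G\|_2/8$. \qed

\section{Second-order regret for finite sequential graph dimension}
\label{app:graph}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
For $z\in\cX\times\cY$, let $\chi_z$ be the indicator of $z$. For a finitely
supported function $\xi:\cX\times\cY\to\R$, put
\[
 N(\xi)=\max_{h\in\cH}\sum_x\xi(x,h(x)).
\]
This function is convex, positively homogeneous, subadditive, and
nondecreasing. A hypothesis predicts one label at $x$, so
\begin{equation}
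 N\Bigl(\xi+\sum_{y\in S}\chi_{(x,y)}\Bigr)\le N(\xi)+1
 \qquad\text{for finite }S\subseteq\cY.
 \label{eq:one-label}
\end{equation}
Let $\epsilon_1,\epsilon_2,\ldots$ be independent uniform signs, and let each
$z_r$ be a function of the earlier signs. Alon et al.~\cite{alon} bound the
sequential Rademacher complexity over $n$ rounds of a binary class of
Littlestone dimension $D$ by $C_0\sqrt{Dn}$, with $C_0$ universal. For the
class of functions $(x,y)\mapsto\ind\{h(x)=y\}$, this says that
\begin{equation}
 \EE N\Bigl(\sum_{r=1}^n\epsilon_r\chi_{z_r}\Bigr)\le C_0\sqrt{Dn}
 \qquad\text{for every }n\ge1.
 \label{eq:alon}
\end{equation}

A \emph{walk} is such a sum $\zeta=\sum_{r\le\sigma}\epsilon_r\chi_{z_r}$ up
to a bounded stopping time $\sigma\ge0$. Cut a walk into blocks of $n$ steps.
Given that a block is started, the conditional expectation of $N$ on that
block is at most $C_0\sqrt{Dn}$. Indeed, by Jensen's inequality, completing
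a stopped block can only increase this expectation. Subadditivity gives
\[
 \EE N(\zeta)\le C_0\sqrt{Dn}\,(1+\EE\sigma/n).
\]
Fix $\eta,\delta>0$ and define
\[
 \Phi(\xi)=\sup_{\text{walks}}\EE\bigl[N(\xi+\delta\zeta)-\eta\delta^2\sigma\bigr].
\]
The choice $n=\lceil C_0^2D/(\eta\delta)^2\rceil$ shows that
$\Phi(0)\le C_0^2D/\eta+\delta C_0\sqrt D$. We have $N\le\Phi\le N+\Phi(0)$,
so $\Phi$ is finite. It inherits convexity, monotonicity,
and~\eqref{eq:one-label} from $N$. Taking one step at $z$ and then following
nearly optimal walks gives
\begin{equation}
 \Phi(\xi+\delta\chi_z)+\Phi(\xi-\delta\chi_z)\le2\Phi(\xi)+2\eta\delta^2.
 \label{eq:smooth}
\end{equation}

Let $m_t=\lfloor u_t/\delta\rfloor$ and
$\xi_t=\delta\sum_{r\le t}m_r\chi_{(x_r,y_r)}$. On round $t$, the learner computes
\[
 \tilde p_t(y)=\frac{\Phi(\xi_{t-1})-\Phi(\xi_{t-1}-\delta\chi_{(x_t,y)})}{\delta}\ge0.
\]
These numbers sum to at most one. To see this, fix a finite $S\subseteq\cY$
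and a subgradient $\gamma$ at zero of the convex function
$a\mapsto\Phi(\xi_{t-1}+\sum_{y\in S}a_y\chi_{(x_t,y)})$ on $\R^S$. Then
$\tilde p_t(y)\le\gamma_y$, and $\sum_{y\in S}\gamma_y\le1$
by~\eqref{eq:one-label} for $\Phi$. The learner can therefore play a finitely
supported distribution $p_t\ge\tilde p_t-\delta$.

By~\eqref{eq:smooth}, the $k$th step of size $\delta$ from $\xi_{t-1}$ toward
$\xi_t$ increases $\Phi$ by at most $\delta\tilde p_t(y_t)+2k\eta\delta^2$.
Summing over $k\le m_t$,
\[
 \Phi(\xi_t)-\Phi(\xi_{t-1})\le u_t\bigl(p_t(y_t)+\delta\bigr)+2\eta u_t^2.
\]
The best hypothesis earns at most $N(\xi_T)+T\delta\le\Phi(\xi_T)+T\delta$.
Hence the regret is at most
\[
 C_0^2D/\eta+2\eta V+\delta\bigl(C_0\sqrt D+T+\sqrt{TV}\bigr).
\]
Take $\eta=C_0\sqrt{D/V}$ and $\delta$ sufficiently small.
\end{proof}

\section{Estimating the rate for decaying weights}
\label{app:rates}
The first and last rows of the table in Remark~\ref{rem:rates} are the
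orders of $\|w\|_2$ and $\|w\|_1$. For the middle row, we use two bounds.
If $n\le\Lambda_n$, the indicator of $[n]$ is feasible for $\Psi_1$. Every
feasible $a$ has $\|a\|_2^2\le m:=\lceil\Lambda_1\rceil$. Thus, for such $n$
and for $m\le T$,
\begin{equation}
 W_n\le\Psi_1(w)\le W_m+\Bigl(m\sum_{i>m}w_i^2\Bigr)^{1/2}.
 \label{eq:psi-bounds}
\end{equation}
Since $\Lambda_n\ge\Lambda_1-\log n$, we may take
$n=\lfloor\Lambda_1/2\rfloor$ once $\Lambda_1\ge2$.

Let $w_i=i^{-\alpha}$. For $1/2<\alpha<1$, we have $\Lambda_1=\Theta(\log T)$,
and both sides of~\eqref{eq:psi-bounds} have order $\Lambda_1^{1-\alpha}$.
For $\alpha=1$, we have $\Lambda_1=\Theta(\log\log T)$, and both sides have
order $\log\Lambda_1$. For $\alpha=1/2$, the right-hand side is $O(\log T)$,
and $\Lambda_1\ge1+\frac12\log T$. Take $a_i=i^{-1/2}$ for $i\le T^{1/4}$ and
$a_i=0$ otherwise. Then $\|a\|_2^2\le1+\frac14\log T\le\Lambda_i$ on the
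support of $a$. So $a$ is feasible, and its value is at least $\frac14\log T$.

Finally, consider the prefixes of an infinite nonincreasing sequence with
$\sum_iw_i=\infty$. For each fixed $n$, we have $\Lambda_n\to\infty$ as
$T\to\infty$, so eventually $\Psi_1\ge W_n$. Hence $\Psi_1\to\infty$, and the
regret is unbounded for every class with $D=\infty$.

\end{document}
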